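# On the Sparsification of Powers of Norms via Square-Root Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many terms of a sum $N_1^p+\dots+N_n^p$ of powers of arbitrary seminorms on $\mathbb R^d$ must be kept, with new weights, to preserve the sum everywhere within a factor $1\pm\varepsilon$. Jambulapati, Lee, Liu and Sidford showed that roughly $d^{\max(1,p/2)}/\varepsilon^2$ terms suffice under a uniform smoothness assumption, and asked whether the assumption can be dropped. We show that it cannot, for any $p>1$, and that the correct size is $d^{(p+1)/2}/\varepsilon^2$ up to logarithmic factors, for every $p\ge1$ and all but exponentially small $\varepsilon$. The upper bound is proved by controlling a *sequential square-root entropy* through the log-loss regret of an explicit forecaster. It is attained by an online sampler, even against an adaptive adversary.

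## 1 Introduction

Sparsification replaces a long sum of nonnegative functions by a short reweighted subsum. It appears in graph algorithms as cut and spectral sparsification [BK96, BSS12], in Banach space theory as the embedding of subspaces of $L_p$ into $\ell_p^m$ [BLM89, Tal90], and in data analysis as the construction of coresets. In these examples the terms are typically powers of seminorms.

The formal problem is as follows. Fix $p\ge1$ and seminorms $N_1,\dots,N_n$ on $\mathbb R^d$, and let $F=\sum_tN_t^p$. Weights $\lambda_1,\dots,\lambda_n\ge0$ form an *$\varepsilon$-sparsifier* if
$$\Big|\sum_{t=1}^n\lambda_tN_t(x)^p-F(x)\Big|\le\varepsilon F(x)\qquad\text{for all }x\in\mathbb R^d.$$
Its *size* is the number of nonzero weights. Let $\mathcal S_p(d,\varepsilon)$ be the least number such that every such sum, of any length, has an $\varepsilon$-sparsifier of at most that size. Our aim is to determine this quantity.

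### 1.1 Towards a General Result

For terms of rank one, $N_t(x)=|\langle a_t,x\rangle|$, a change of density gives sparsifiers of size $\tilde O(d^{\max(1,p/2)}/\varepsilon^2)$; see [BLM89, Tal90, WY23]. Nearly linear size is also attainable for hypergraph energies, which are sums of squares of particular seminorms [JLS23, Lee23].

Jambulapati, Lee, Liu and Sidford [JLLS23] took up arbitrary seminorms and proved $\mathcal S_1(d,\varepsilon)=\tilde O(d/\varepsilon^2)$. For $p>1$ they recovered the rank-one bound when $F^{1/p}$ is $\min(p,2)$-uniformly smooth with a small constant [JLLS23, Theorem 1.3]. Smoothness enters through a dual Sudakov inequality, and they posed the open question of whether it is needed. Without it they obtained
$$\mathcal S_p(d,\varepsilon)=\tilde O\big(d^{2-1/p}/\varepsilon^2\big),\qquad1\le p\le2\tag{1}$$
[JLLS23, Theorem 1.7]. To our knowledge, (1) has not been improved, and no lower bound superlinear in $d$ was known in this range of $p$.

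A parallel line of work requires each term to be kept or discarded on arrival [CMP16, WY23, GKP+26]. When terms may depend on earlier sampling decisions, the set $\{F\le1\}$ is random. As Kenneth-Mordoch and Sapir point out [KS25], this obstructs the usual symmetrization argument.

Our approach comes from a different subject. Jia, Polyanskiy and Rakhlin [JPR25] related the regret of sequential probability assignment to sequential covers of the *square roots* of the probabilities. In one direction, they chain such covers inside an offset Rademacher process, which tolerates large coefficients. In the other, they show that large entropy yields a deep shattered tree, and that a deep tree forces large regret. We use both directions. The first reduces sparsification to square-root entropy. The second, read backwards, lets us bound the entropy by exhibiting a forecaster with small regret.

Passing through trees has a further benefit. A tree of depth $k$ involves only $2^k$ points, and on these points any seminorm agrees with a maximum of $2^k$ linear functionals. Such a maximum can be smoothed at a cost proportional to $k$. This recovers part of the missing smoothness, and our lower bound shows that no more can be recovered.

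### 1.2 Summary of Main Results

**An upper bound for arbitrary seminorms.** For every $p\ge1$, an online sampler keeps $\tilde O(d^{(p+1)/2}/\varepsilon^2)$ terms and approximates every prefix of an adaptively chosen sum (Theorem 1). The same bound follows for $\mathcal S_p(d,\varepsilon)$ (Corollary 1).

**A matching lower bound.** Some sums require $\Omega(d^{(p+1)/2}/\varepsilon^2)$ terms, however the weights are chosen (Theorem 2). Hence
$$\mathcal S_p(d,\varepsilon)=\tilde\Theta\big(d^{(p+1)/2}/\varepsilon^2\big)\qquad\text{for }p\ge1\text{ and }e^{-\sqrt d/1000}\le\varepsilon\le1/100.$$
Since $(p+1)/2>\max(1,p/2)$ for $p>1$, the question of [JLLS23] has a negative answer for every such $p$.

We do not optimize the logarithmic factors, and we make no claim about running time.

### 1.3 Notation

The exponent $p$ is fixed. Constants $C,c$, and those hidden in $O$ and $\Omega$, may depend on $p$ only. A tilde hides powers of logarithms of the parameters. We write $\|x\|$ for the Euclidean norm and $\|x\|_M^2=x^\top Mx$. For a seminorm $N$, its dual $N^*(a)=\sup\{\langle a,x\rangle:N(x)\le1\}$ is a norm on $(\ker N)^\perp$.

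### 1.4 Organization

Section 2 states the upper bound and Section 3 the lower bound. Section 4 sketches the proof of Theorem 1. The appendices contain complete proofs.

## 2 Upper Bound through Sequential Square-Root Covering

Fix $\kappa\ge1$. A *history* is a finite sequence $h=(N_1,\dots,N_t)$ of nonzero seminorms such that $F_t:=\sum_{s\le t}N_s^p$ satisfies $F_t(x)\le\kappa\|x\|^p$ for all $x$. A point $x$ is *feasible* for $h$ if $F_t(x)+\|x\|^p\le1$. It is then feasible for every prefix of $h$.

A *weight rule* assigns a number $\nu_t>0$ to each history of length $t\ge1$. Given a rule and $\rho\ge1$, the sampler draws
$$\xi_t\sim\mathrm{Ber}(\pi_t),\qquad\pi_t=\min\{1,\rho\nu_t^p\},\qquad\text{and maintains}\quad\tilde F_t=\sum_{s\le t}\frac{\xi_s}{\pi_s}N_s^p.$$
An adaptive adversary builds a history of length at most $n$, choosing $N_t$ after seeing $\xi_1,\dots,\xi_{t-1}$. The quantities we cover are the normalized square roots
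$$g_t(x)=\sqrt{N_t(x)^p/\nu_t^p}.$$
The following is a one-sided, history-dependent version of the cover in [JPR25].

**Definition 1 (sequential square-root cover and entropy).** Suppose that some rounds are marked. A *predictor* outputs at round $s$ a number $v_s\ge0$, depending only on $N_1,\dots,N_s$ and on the marks up to round $s$. A set $\mathcal V$ of predictors is a *cover at scale $\alpha$ for $m$ marks* if, for every history, every set $S$ of at most $m$ marked rounds and every feasible $x$, some $v\in\mathcal V$ satisfies
$$v_s\le g_s(x)\le v_s+\alpha\qquad\text{for all }s\in S.$$
The entropy $\mathcal H_{\sf sq}(\alpha,m)$ is the least value of $\log|\mathcal V|$.

We construct a rule with $\sum_t\min\{1,\nu_t^p\}=\tilde O(d)$ and $\mathcal H_{\sf sq}(\alpha,m)=\tilde O(d^{(p-1)/2}\alpha^{-2})$ at all relevant scales. This gives our first theorem.

**Theorem 1.** *Let $p\ge1$, $\kappa\ge1$ and $\varepsilon,\delta\in(0,1)$. There are a weight rule and a value of $\rho$ such that, for every $n$ and every adaptive adversary, the following holds with probability at least $1-\delta$. The sampler keeps*
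$$O\Big(\frac{d^{(p+1)/2}}{\varepsilon^2}\log^{3p+3}\frac{2d\kappa}{\varepsilon\delta}\Big)$$
*terms, and $|\tilde F_t(x)-F_t(x)|\le\varepsilon\,(F_t(x)+\|x\|^p)$ for all $t$ and all $x\in\mathbb R^d$.*

The proof is in Appendix B. When the whole sum is known in advance, a change of coordinates removes both $\kappa$ and the additive error.

**Corollary 1.** *For $p\ge1$ and $\varepsilon\in(0,1)$, we have $\mathcal S_p(d,\varepsilon)=O\big(d^{(p+1)/2}\varepsilon^{-2}\log^{3p+3}(2d/\varepsilon)\big)$.*

### 2.1 Comparison with Previous Results

The table lists the exponent of $d$ in bounds on $\mathcal S_p(d,\varepsilon)$.

| Range | Earlier lower bound | Earlier upper bound | This paper (both bounds) |
|---|---|---|---|
| $1<p<2$ | $1$ | $2-1/p$ | $(p+1)/2$ |
| $p=2$ | $1$ | $3/2$ | $3/2$ |
| $p>2$ | $p/2$ | $p/2+1$ | $(p+1)/2$ |

The earlier lower bounds come from rank-one terms. The earlier upper bound for $p>2$ is the generic one, given by sensitivity sampling and a union bound over a net. At $p=1$ and $p=2$, the offline upper bounds of [JLLS23] have fewer logarithmic factors than ours.

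For $p\ge2$ we combine a diameter bound with an entropy bound of dual Sudakov type. These are sequential counterparts of the two estimates behind (1). For $1<p<2$ those estimates alone give the exponent $2-1/p$, and the improvement comes from smoothing on shallow trees.

## 3 Lower Bound for Arbitrary Weights

**Theorem 2.** *Let $p\ge1$, let $d$ be sufficiently large in terms of $p$, and let $e^{-\sqrt d/1000}\le\varepsilon\le1/100$. There are norms $N_1,\dots,N_n$ on $\mathbb R^d$ such that every $\varepsilon$-sparsifier of $\sum_tN_t^p$ has size $\Omega(d^{(p+1)/2}/\varepsilon^2)$.*

The construction uses about $d^{p/2}$ blocks of $\sqrt d$ coordinates, any two of which share $O(1)$ coordinates. Each block carries about $\sqrt d/\varepsilon^2$ norms that cannot be sparsified among themselves. A test vector supported on one block has norm of order $1$ there, and of order $d^{-1/2}$ in every other block. After taking $p$-th powers, the other blocks together contribute no more than the tested block, up to a constant. So every block must keep half of its terms. The proof is in Appendix C.

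### 3.1 Example: Squares of $\ell_\infty$ Norms

Let $F(x)=\sum_t\|A_tx\|_\infty^2$, where each matrix has at most $Q$ rows. Such sums have sparsifiers of size $O(\varepsilon^{-2}d\log Q\log(d/\varepsilon))$ [JLLS23, Corollary 1.6]. Those authors observe that the factor $\log Q$ cannot be sharp far above $\sqrt d$. It is necessary up to that point.

**Corollary 2.** *If $C\le\log Q\le\sqrt d$ and $Q^{-1/2000}\le\varepsilon\le1/100$, then some sum of this form requires $\Omega(\varepsilon^{-2}d\log Q)$ terms.*

## 4 Proof Sketch of Theorem 1

**Choosing the weights.** We maintain a centered Gaussian vector $G$. The weight of a new seminorm is the largest expected maximum, over $G$, of $e^q$ functionals from its dual ball. We smooth that maximum and add a multiple of its average Hessian to the precision matrix of $G$. As for online leverage scores and Lewis weights [CMP16, WY23], a determinant bounds the total weight. We run this construction for two values of $q$.

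**Bounding the depth of trees by regret.** Suppose the normalized seminorms shatter a tree of depth $k$ with gap $\tau$. Reveal the point at a leaf through Gaussian observations whose precisions are proportional to the Hessians above. The observations determine the path, so every forecaster has log-loss regret $\Omega(k)$ on some leaf. An explicit forecaster then yields
$$k\tau=\tilde O(d^{1-1/p}),\qquad\text{and}\qquad k\tau^p=\tilde O(q^{p-1})\quad\text{if }k\le q,\ p\le2.$$
For $p\le2$ and $q=\sqrt d$, these combine to $k\tau^p=\tilde O(d^{(p-1)/2})$. For $p>2$, a diameter bound replaces the second estimate.

**From trees to covers.** A mistake-bound argument turns the depth bound into a bound on $\mathcal H_{\sf sq}$.

**Symmetrization and chaining.** A ghost sample reduces the error to an offset process $\sum_t(\chi_t-\eta)g_t(x)^2$, with random signs $\chi_t$ and $\eta\asymp\varepsilon$. An increment at square-root scale $\alpha$ has square $O(\alpha^2g_t(x)^2)$. The offset therefore absorbs the random quadratic variation at every scale.

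## References

[BK96] A. Benczúr, D. Karger. Approximating s-t minimum cuts in $\tilde O(n^2)$ time. STOC 1996.

[BLM89] J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. Acta Math., 1989.

[BPS09] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.

[BSS12] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.

[CMP16] M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX 2016.

[CT07] E. Candès, T. Tao. The Dantzig selector. Ann. Statist., 2007.

[FT79] T. Figiel, N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. Israel J. Math., 1979.

[GH02] A. Giannopoulos, M. Hartzoulaki. Random spaces generated by vertices of the cube. Discrete Comput. Geom., 2002.

[GKP+26] G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, G. Zöcklein. An online sparsification algorithm from the book. arXiv:2607.23098.

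[JLLS23] A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford. Sparsifying sums of norms. FOCS 2023; arXiv:2305.09049.

[JLS23] A. Jambulapati, Y. P. Liu, A. Sidford. Chaining, group leverage score overestimates, and fast spectral hypergraph sparsification. STOC 2023.

[JPR25] Z. Jia, Y. Polyanskiy, A. Rakhlin. On the minimax regret of sequential probability assignment via square-root entropy. arXiv, 2025.

[KS25] Y. Kenneth-Mordoch, S. Sapir. On the adversarial robustness of online importance sampling. arXiv:2507.02394.

[Lee23] J. R. Lee. Spectral hypergraph sparsification via chaining. STOC 2023.

[NW94] N. Nisan, A. Wigderson. Hardness vs randomness. J. Comput. System Sci., 1994.

[Pis89] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge, 1989.

[RST15] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. JMLR, 2015.

[Tal90] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. Proc. AMS, 1990.

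[WY23] D. Woodruff, T. Yasuda. Online Lewis weight sampling. SODA 2023; arXiv:2207.08268.

## Appendix A. Finite Class and Gaussian Lemmas

We start with a time-uniform form of the offset finite class lemma in [JPR25]. It needs no bound on the coefficients.

**Lemma 1.** *Let $(\mathcal G_t)$ be a filtration. Let $\chi_t\in\{-1,0,1\}$ be $\mathcal G_{t+1}$-measurable and symmetric given $\mathcal G_t$, with $|\chi_t|$ being $\mathcal G_t$-measurable. Let $\mathcal A$ be a finite set of real sequences $(a_t)$ with $a_t$ being $\mathcal G_t$-measurable. For $\beta>0$, with probability at least $1-\delta$, all $a\in\mathcal A$ and all $t$ satisfy*
$$\Big|\sum_{s\le t}\chi_sa_s\Big|\le\beta\sum_{s\le t}\chi_s^2a_s^2+\frac{\log(2|\mathcal A|/\delta)}{2\beta}.$$

*Proof.* Since $\cosh y\le e^{y^2/2}$, the processes $\exp(\pm2\beta\sum\chi_sa_s-2\beta^2\sum\chi_s^2a_s^2)$ are supermartingales. Apply Ville's inequality to each and take a union bound. ∎

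We use two standard Gaussian facts. First, let $\psi$ be a seminorm and $G\sim\mathcal N(0,M^{-1})$. A standard normal variable has mean absolute value at least $2/3$, so $\psi(z)\le\frac32\mathbb E\psi(G)\,\|z\|_M$. Gaussian concentration then gives
$$\mathbb P\big(\psi(G)>(1+2r)\,\mathbb E\psi(G)\big)\le e^{-r^2/2}\qquad(r\ge0).\tag{2}$$

The second is Pisier's $K$-convexity inequality [Pis89, Chapter 2]. Let $X$ be a normed space of dimension at most $d$, let $\gamma$ be a standard Gaussian vector, and let $\varphi$ be a bounded measurable $X$-valued function. Then
$$\Big(\mathbb E\Big\|\sum_i\gamma_i\,\mathbb E[\gamma_i\varphi(\gamma)]\Big\|_X^2\Big)^{1/2}\le C\log(2d)\,\big(\mathbb E\|\varphi(\gamma)\|_X^2\big)^{1/2}.\tag{3}$$

## Appendix B. Proof of Theorem 1

### B.1 Proof Outline

Put $B=\lceil(2d\kappa/(\varepsilon\delta))^{c_0}\rceil$ and $L=\log B$, and define
$$W=C_1dL,\qquad\Gamma=C_2L^{3p-1}d^{(p-1)/2},\qquad\rho=\frac{C_3\Gamma L^3}{\varepsilon^2},\qquad m=\Big\lceil8\rho W+\log\frac8\delta\Big\rceil.$$
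The constants $C_1,C_2,C_3\ge1$ are chosen large, in this order. The constant $c_0=c_0(p)\ge1$ is chosen last, so that $\Gamma<m<\sqrt B$ and $B$ exceeds any fixed constant needed below. No other constant in the lemmas depends on $c_0$.

#### B.1.1 Construction of the Weights

Fix $q\in[1,2d]$ and set $M_0=B^{-4}I$. Given $M_{t-1}$ and $N_t$, let $G\sim\mathcal N(0,M_{t-1}^{-1})$ and define
$$\nu_t^{(q)}=\max\Big\{\mathbb E\max_{a\in A}|\langle a,G\rangle|:\ A\subseteq\{N_t^*\le1\},\ 1\le|A|\le e^q\Big\},\qquad R_t=N_t/\nu_t^{(q)}.$$
The maximum is positive and is attained by compactness. Choose a maximizer by a fixed rule and divide it by $\nu_t^{(q)}$. This gives $A_t\subseteq\{R_t^*\le1\}$ with $\mathbb E\max_{a\in A_t}|\langle a,G\rangle|=1$. Set
$$\Phi_t(z)=\frac1{4q}\log\Big(\frac1{|A_t|}\sum_{a\in A_t}\cosh\big(4q\langle a,z\rangle\big)\Big),\qquad J_t=\mathbb E\,\nabla^2\Phi_t(G),$$
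$$w_t=\min\{1,(\nu_t^{(q)})^p\},\qquad M_t=M_{t-1}+w_tJ_t.$$
By construction,
$$\sum_{s\le t}w_sR_s(x)^p\le F_t(x).\tag{4}$$

**Lemma 2.** *Along every history, $J_t\succeq0$ has range in $(\ker R_t)^\perp$, and:*

1. *$R_t(z)\le\frac32\|z\|_{M_{t-1}}$. If $q=2d$, then $\mathbb ER_t(G)\le2$.*
2. *$z^\top J_tz\le4qR_t(z)^2$.*
3. *$(\mathbb ER_t^*(J_tG)^2)^{1/2}\le CL$.*
4. *$\sum_tw_t\le W$.*

Part 3 uses $K$-convexity in the manner of the $\ell$-position of [FT79].

We run two separate copies of this construction, with parameters
$$q_1=\begin{cases}\sqrt d&\text{if }p<2,\\1&\text{if }p\ge2,\end{cases}\qquad q_2=2d.$$
The weight rule of Theorem 1 is $\nu_t=\max\{\nu_t^{(q_1)},\nu_t^{(q_2)}\}$. By part 4,
$$\sum_t\pi_t\le2\rho W.\tag{5}$$

#### B.1.2 Shattered Trees and Log-Loss Regret

A *score* $\psi$ assigns a function $\psi_h:\mathbb R^d\to[0,\infty)$ to each nonempty history $h$. Both $g_t$ and $R_t$ are scores.

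**Definition 2.** Let $h_0$ be a history and $V\subseteq\mathbb R^d$. A tree of depth $k$ over $(h_0,V)$, *shattered by $\psi$ with gap $\alpha$*, assigns to each $\sigma\in\{0,1\}^k$ histories $h_1,\dots,h_k$, thresholds $y_1,\dots,y_k\ge0$ and a leaf $x^\sigma\in V$, such that:

- $(h_i,y_i)$ depends only on $\sigma_1,\dots,\sigma_{i-1}$, and $h_i$ properly extends $h_{i-1}$;
- $x^\sigma$ is feasible for $h_k$;
- $\psi_{h_i}(x^\sigma)\le y_i$ if $\sigma_i=0$, and $\psi_{h_i}(x^\sigma)\ge y_i+\alpha$ if $\sigma_i=1$.

For the score $g$, let $\mathfrak D_\alpha(h_0,V)$ be the supremum of the possible depths, or $-1$ if $V$ has no point feasible for $h_0$. Write $\mathfrak D(\alpha)=\mathfrak D_\alpha(\emptyset,\mathbb R^d)$.

**Lemma 3.** *Let $\tau\ge1/B$ and $1\le k\le B$, and assume that $k\le q$ or $q=2d$. If the score $R$ shatters a tree of depth $k$ with gap $\tau$, then some history and some point $x$ feasible for it satisfy*
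$$k\le CL^2\sum_tw_t\min\Big\{\frac{qR_t(x)^2}{\tau^2},\ \frac{R_t(x)}\tau\Big\}.$$

#### B.1.3 Square-Root Entropy

**Proposition 1.** *For $\alpha\ge B^{-1/4}$ we have $\mathfrak D(\alpha)\le\Gamma/\alpha^2$. Moreover, $g_t(x)\le\sqrt\Gamma$ for every history of length $t$ and every $x$ feasible for it.*

**Proposition 2.** *For $\alpha\ge B^{-1/4}$ we have $\mathcal H_{\sf sq}(3\alpha,m)\le3L\Gamma/\alpha^2$.*

#### B.1.4 Symmetrization and Chaining

Condition on the adversary's private randomness. Only finitely many histories can then occur, so all events below are measurable.

At round $t$ draw a ghost coin $\xi_t'\sim\mathrm{Ber}(\pi_t)$, conditionally independent of $\xi_t$ and hidden from the adversary. Define $\tilde F_t'$ from the ghost coins, and let $\chi_t=\xi_t-\xi_t'$. Mark round $t$ if $\chi_t\ne0$, and let $S_t$ be the set of marked rounds up to $t$. A marked round has $\pi_t=\rho\nu_t^p<1$. Therefore
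$$\tilde F_t(x)-\tilde F_t'(x)=\frac1\rho\sum_{s\in S_t}\chi_sg_s(x)^2,\qquad\frac1\rho\sum_{s\in S_t}g_s(x)^2\le\tilde F_t(x)+\tilde F_t'(x).\tag{6}$$

**Lemma 4.** *Fix $\eta\in(0,1)$. With probability at least $1-\delta/8$, for all $t$ with $|S_t|\le m$ and all $x$ feasible at time $t$,*
$$\Big|\sum_{s\in S_t}\chi_sg_s(x)^2\Big|\le\eta\sum_{s\in S_t}g_s(x)^2+\frac{C\Gamma L^3}\eta.$$

### B.2 Missing Proofs in Section B.1

*Proof of Lemma 2.* **Part 1.** If $R_t^*(a)\le1$, then the definition of $\nu_t^{(q)}$, applied to a singleton, gives $\frac23\|a\|_{M_{t-1}^{-1}}\le\mathbb E|\langle a,G\rangle|\le1$. This proves the first claim. For the second, the dual unit ball has a $\frac12$-net, in the dual norm, of size at most $5^d\le e^{2d}$. The maximum of $|\langle a,z\rangle|$ over this net is at least $R_t(z)/2$.

**Part 2.** Up to an additive constant, $\Phi_t$ is a log-sum-exp over the vectors $\pm a$, $a\in A_t$. Its gradient is the mean of a distribution on these vectors, and its Hessian is $4q$ times the covariance. This proves part 2, together with the claims on positivity and range. It also shows that $R_t^*(\nabla\Phi_t)\le1$.

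**Part 3.** Write $G=M_{t-1}^{-1/2}\gamma$ and $\varphi(\gamma)=\nabla\Phi_t(G)$. Gaussian integration by parts gives $\mathbb E[\varphi(\gamma)\gamma^\top]=J_tM_{t-1}^{-1/2}$. Hence $\sum_i\gamma_i\mathbb E[\gamma_i\varphi(\gamma)]=J_tG$. Apply (3) in the space $((\ker R_t)^\perp,R_t^*)$.

**Part 4.** Integration by parts, convexity and $\Phi_t(0)=0$ give
$$\operatorname{tr}(M_{t-1}^{-1}J_t)=\mathbb E\langle\nabla\Phi_t(G),G\rangle\ge\mathbb E\Phi_t(G)\ge1-\frac{q+\log2}{4q}\ge\frac12.$$
Thus $\log(\det M_t/\det M_{t-1})\ge\log(1+w_t/2)\ge w_t/3$.

Let $M$ be the final matrix and $Z=\sum_tw_t$. By parts 1 and 2, and since $M_{t-1}\preceq M$,
$$\|x\|_M^2\le\|x\|\,\|x\|_M+6q\|x\|_M\sum_tw_tR_t(x).$$
Hölder's inequality and (4) bound the last sum by $Z^{1-1/p}\kappa^{1/p}\|x\|$. So $\|x\|_M\le14d\kappa(1+Z)\|x\|$, and
$$Z\le3\log\frac{\det M}{\det M_0}\le6d\log\big(14d\kappa B^2(1+Z)\big).$$
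Since $6d\log(1+Z)\le Z/2+Cd\log(2d)$, we conclude that $Z\le C_1dL$. ∎

*Proof of Lemma 3.* Put $\theta=\tau/(25\sqrt L)$, $H_0=M_0$ and $H_t=w_tJ_t$.

**The observations.** Fix a path $\sigma$, with leaf $x=x^\sigma$ and last history $h_k$. For $0\le t<|h_k|$, let
$$O_t=\theta^{-1}H_t^{1/2}x+\gamma_t,$$
where the $\gamma_t$ are independent standard Gaussian vectors. Call the joint law $P_\sigma$. The statistic
$$Y_t=\theta M_t^{-1}\sum_{s=0}^tH_s^{1/2}O_s$$
equals $x+\theta G_t$, where $G_t\sim\mathcal N(0,M_t^{-1})$ under $P_\sigma$.

**A decoder.** Consider a node whose history has length $t$ and whose threshold is $y$. For each leaf $x'$ on its branch $1$, choose $a$ with $R_t^*(a)\le1$ and $\langle a,x'\rangle=R_t(x')$. Let $\psi$ be the maximum of $|\langle a,\cdot\rangle|$ over these at most $2^k$ functionals. Then $\psi\le R_t$. So $\psi\le y$ at the leaves on branch $0$, while $\psi\ge y+\tau$ at the leaves on branch $1$.

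We have $\mathbb E\psi(G_{t-1})\le2$. For $k\le q$ this follows from the definition of $\nu_t^{(q)}$, and for $q=2d$ from Lemma 2(1).

The decoder chooses branch $1$ exactly when $\psi(Y_{t-1})>y+\tau/2$. It is correct whenever $\psi(G_{t-1})\le10\sqrt L$. By (2) with $r=2\sqrt L$, this fails with probability at most $B^{-2}\le1/(10B)$. Let $E_\sigma$ be the event that all $k$ decisions along $\sigma$ are correct. Then $P_\sigma(E_\sigma)\ge0.9$.

**Every forecaster has large regret.** A forecaster gives a distribution for $O_t$ as a function of $N_1,\dots,N_t$ and $O_0,\dots,O_{t-1}$. Let $Q_\sigma$ be the joint law it defines along $\sigma$. Its expected log-loss regret against $P_\sigma$ is $\mathrm{KL}(P_\sigma\|Q_\sigma)$.

Generate observations from the forecaster, and walk down the tree following the decoder. The walk ends at $\sigma$ with probability $Q_\sigma(E_\sigma)$. These probabilities sum to one, so $Q_\sigma(E_\sigma)\le2^{-k}$ for some $\sigma$. Fix this path. The binary entropy of any number in $[0.9,1]$ is less than $0.33$, so data processing gives
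$$\mathrm{KL}(P_\sigma\|Q_\sigma)\ge0.9\,k\log2-0.33\ge k/4.\tag{7}$$

**A forecaster with small regret.** By (2) and Lemma 2(3), there is $b\le CL^{3/2}$ such that each event
$$\mathcal B_t=\{R_t^*(J_tG_{t-1})>b\}$$
has probability at most $B^{-16}$. Let $\hat x_0=0$. For $t\ge1$ use a form of the Dantzig selector [CT07]:
$$\hat x_t\in\operatorname{argmin}\big\{R_t(v):\ R_t^*(J_t(v-Y_{t-1}))\le\theta b\big\}.$$
The objective and the constraint are invariant under $\ker R_t$, so a minimizer exists. We take the one of least Euclidean norm. The forecast for $O_t$ is $\mathcal N(\theta^{-1}H_t^{1/2}\hat x_t,I)$. With $z_t=x-\hat x_t$, the chain rule gives
$$\mathrm{KL}(P_\sigma\|Q_\sigma)=\frac{\|x\|^2}{2\theta^2B^4}+\sum_{1\le t<|h_k|}\frac{w_t}{2\theta^2}\,\mathbb E[z_t^\top J_tz_t].\tag{8}$$

Outside $\mathcal B_t$, the point $x$ satisfies the constraint. Hence $R_t(z_t)\le2R_t(x)$ and $R_t^*(J_tz_t)\le2\theta b$. Lemma 2(2) and the inequality $z^\top J_tz\le R_t(z)R_t^*(J_tz)$ now give
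$$z_t^\top J_tz_t\le\min\{16qR_t(x)^2,\ 4\theta bR_t(x)\}.\tag{9}$$

On $\mathcal B_t$, we use that $Y_{t-1}$ satisfies the constraint. This gives
$$R_t(z_t)\le2R_t(x)+\theta R_t(G_{t-1}),\qquad R_t^*(J_tz_t)\le2\theta R_t^*(J_tG_{t-1}).$$
By Lemma 2(1), $R_t(G_{t-1})$ has fourth moment at most $Cd^2$. Hölder's inequality with exponents $4,2,4$ and Lemma 2(3) yield
$$\mathbb E\big[z_t^\top J_tz_t\,\mathbf 1_{\mathcal B_t}\big]\le C\theta\big(R_t(x)+\theta\sqrt d\big)LB^{-4}.$$

Since $x$ is feasible, $\|x\|\le1$ and $\sum_tw_tR_t(x)\le W^{1-1/p}\le W$. Also $\theta^{-1}\le25B\sqrt L$ and $d\le B$. So the first term of (8) and the events $\mathcal B_t$ together contribute at most $CL^3B^{-2}\le1/8$. Inserting (9) into (8) and comparing with (7) proves the lemma. ∎

*Proof of Proposition 1.* Let $u_t=N_t/\nu_t$, so that $g_t=u_t^{p/2}$. In either copy of the construction, $R_t$ is $u_t$ times a factor of at least one. A tree of depth $k$ shattered by $u$ with gap $\tau$ is therefore shattered by $R$ with the same gap, after rescaling the thresholds.

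Suppose that $1\le k\le B$ and $\tau\ge1/B$. We combine Lemma 3 with $\sum w_tR_t(x)^p\le1$ and $\sum w_t\le W$ in three ways. With $q=q_2$, Hölder's inequality gives
$$k\tau\le CL^2W^{1-1/p}.\tag{10}$$
For $p<2$ and $q=q_1$, the inequality $\min\{qy^2,y\}\le q^{p-1}y^p$ gives
$$k\tau^p\le CL^2d^{(p-1)/2}\qquad\text{if }k\le\sqrt d.\tag{11}$$
For $p\ge2$ and $q=q_1$, Hölder's inequality gives
$$\tau^2\le CL^2W^{1-2/p}\qquad\text{if }k=1.\tag{12}$$

Now let $g$ shatter a tree of depth $k$, with $1\le k\le B$ and gap $\alpha\ge B^{-1/4}$. We claim that $k\alpha^2\le\Gamma$.

**Case $p<2$.** The map $y\mapsto y^{2/p}$ is superadditive, so $u$ shatters the tree with gap $\tau=\alpha^{2/p}\ge1/B$. If $k\le\sqrt d$, the claim follows from (11). Otherwise (10) gives
$$k\alpha^2=\frac{(k\tau)^p}{k^{p-1}}\le\frac{CL^{2p}W^{p-1}}{d^{(p-1)/2}}\le\Gamma.$$

**Case $p\ge2$.** A feasible point $x$ and the origin form a tree of depth one, shattered by $u$ with gap $u_t(x)$. So (12) implies that every feasible point satisfies
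$$u_t(x)\le U:=CLW^{1/2-1/p},$$
where we may take $U\ge1$. In particular $\alpha\le U^{p/2}$. By the mean value theorem, $u$ shatters our tree with gap $\tau=\frac2p\alpha U^{1-p/2}$. For large $C_2$ we have $\frac p2U^{p/2-1}\le\Gamma<\sqrt B$, so $\tau\ge1/B$. Then (10) gives
$$k\alpha^2\le\tfrac p2\,k\tau\,U^{p-1}\le CL^{p+1}W^{(p-1)/2}\le\Gamma.$$

This proves the claim. Since $\Gamma/\alpha^2<B$, no tree has depth $B$, and by truncation none is deeper. Hence $\mathfrak D(\alpha)\le\Gamma/\alpha^2$. Finally, a feasible $x$ with $g_t(x)>\sqrt\Gamma$ would form, with the origin, a tree of depth one violating this bound. ∎

*Proof of Proposition 2.* We adapt the expert construction of [BPS09, RST15]; compare the passage from dimension to entropy in [JPR25]. The *bin* of $x$ at round $s$ is $\lfloor g_s(x)/\alpha\rfloor$. By Proposition 1, feasible points have bins in $\{0,\dots,B\}$.

A predictor is described by a list of *corrections* $(i,j)$, each stating that the bin at the $i$-th marked round is $j$. The predictor maintains a set $V$, initially $\mathbb R^d$. At a marked round $s$ with history $h$, let $V_j$ be the part of $V$ in bin $j$. Let $\hat\jmath$ be the least maximizer of $\mathfrak D_\alpha(h,V_j)$ over $0\le j\le B$.

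- If the round has no correction, the predictor outputs $\alpha\max\{\hat\jmath-1,0\}$.
- If it has a correction with bin $j$, the predictor outputs $\alpha j$ and replaces $V$ by $V_j$.

On unmarked rounds it outputs $0$.

Fix a history, at most $m$ marks and a feasible $x$. Issue a correction, with the true bin $j$ of $x$, exactly when $|j-\hat\jmath|\ge2$. Then $x$ stays in $V$, and $v_s\le g_s(x)\le v_s+3\alpha$ at all marked rounds.

At a correction, let $k=\mathfrak D_\alpha(h,V_j)\ge0$. Then $\mathfrak D_\alpha(h,V_{\hat\jmath})\ge k$, and the values of $g_s$ on these two sets are separated by at least $\alpha$. Joining two trees of depth $k$ under the root $h$ shows that $\mathfrak D_\alpha(h',V)\ge k+1$. Here $h'$ is the history at the previous correction, or the empty history if there was none.

Each correction thus lowers the dimension, so there are at most $\mathfrak D(\alpha)$ corrections. The number of lists of at most this length is at most $(1+m(B+1))^{\mathfrak D(\alpha)}\le B^{3\Gamma/\alpha^2}$. ∎

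*Proof of Lemma 4.* Let $\mathcal G_t$ be generated by all coins before round $t$ and by $|\chi_t|$. The output of any predictor at round $t$ is $\mathcal G_t$-measurable, and $\chi_t$ is symmetric given $\mathcal G_t$.

Put $\alpha_j=2^{-j}\sqrt\Gamma$, and let $K$ be the last index with $\alpha_K\ge B^{-1/4}$. Then $1\le K\le CL$ and $m\alpha_K^2\le4$. For $1\le j\le K$, let $\mathcal V_j$ be a cover at scale $3\alpha_j$ from Proposition 2. Let $\mathcal V_0=\{0\}$, which is a cover at scale $3\alpha_0$ by Proposition 1.

For each $j$, apply Lemma 1 to the sequences $(v_s^2-v_s'^2)_s$ with $v\in\mathcal V_j$ and $v'\in\mathcal V_{j-1}$. Use failure probability $\delta/(8K)$ and
$$\beta_j=\frac\eta{288K\alpha_j^2}.$$
The logarithm in that lemma is at most $CL\Gamma/\alpha_j^2$. We work on the event that all $K$ conclusions hold.

Fix $t$ and $x$ as in the statement, and choose $v^j\in\mathcal V_j$ covering $x$ on $S_t$. For $s\in S_t$, both $v_s^j$ and $v_s^{j-1}$ are nonnegative and lie in $[g_s(x)-6\alpha_j,\,g_s(x)]$. So $a_s^j=(v_s^j)^2-(v_s^{j-1})^2$ satisfies $|a_s^j|\le12\alpha_jg_s(x)$. It follows that
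$$\Big|\sum_{s\in S_t}\chi_sa_s^j\Big|\le\frac\eta{2K}\sum_{s\in S_t}g_s(x)^2+\frac{CKL\Gamma}\eta.$$
The remainder at the finest scale satisfies
$$\sum_{s\in S_t}\big|g_s(x)^2-(v_s^K)^2\big|\le6\alpha_K\sum_{s\in S_t}g_s(x)\le\frac\eta2\sum_{s\in S_t}g_s(x)^2+\frac{18m\alpha_K^2}\eta.$$
Adding these $K+1$ bounds completes the proof. ∎

### B.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The process $\exp\big(\sum_{s\le t}(\xi_s+\xi_s'-2(e-1)\pi_s)\big)$ is a supermartingale. By (5), we have $\sum_t(\xi_t+\xi_t')\le m$ with probability at least $1-\delta/8$. This bounds the numbers of kept terms and of marked rounds, and $m$ has the stated order.

Let $\mathcal E$ be the intersection of this event with the event of Lemma 4 for $\eta=\varepsilon/8$. Then $\mathbb P(\mathcal E^c)\le\delta/4$. For large $C_3$, (6) shows that on $\mathcal E$ all $t$ and all feasible $x$ satisfy
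$$|\tilde F_t(x)-\tilde F_t'(x)|\le\frac\varepsilon8\big(\tilde F_t(x)+\tilde F_t'(x)\big)+\frac\varepsilon8.\tag{13}$$

Let $\mathcal F$ be the event that $|\tilde F_t(x)-F_t(x)|>\varepsilon$ for some $t$ and some $x$ feasible at time $t$. On $\mathcal F$, choose such a pair as a function of the real coins. Given those coins, the ghost coins are independent, and $\tilde F_t'(x)$ has mean $F_t(x)$. Its variance is at most
$$\sum_{s\le t:\ \pi_s<1}\frac{N_s(x)^p\,g_s(x)^2}\rho\le\frac\Gamma\rho\le\frac{\varepsilon^2}{32}.$$
By Chebyshev's inequality, $|\tilde F_t'(x)-F_t(x)|\le\varepsilon/4$ with conditional probability at least $1/2$.

Suppose that this occurs and $\mathcal E$ holds. Then $\tilde F_t'(x)\le5/4$. Writing $\Delta$ for the left side of (13), we get $\Delta\le\frac\varepsilon8(\Delta+\frac72)$, so $\Delta\le\varepsilon/2$. This contradicts the choice of $(t,x)$. Therefore $\mathbb P(\mathcal F)\le2\,\mathbb P(\mathcal E^c)\le\delta/2$.

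Outside $\mathcal F$, homogeneity extends the error bound from feasible points to all of $\mathbb R^d$. The total failure probability is less than $\delta$. ∎

*Proof of Corollary 1.* Discard zero terms and pass to the quotient by the common kernel, so that $F^{1/p}$ is a norm. By John's theorem, there are coordinates in which $\|x\|^p\le F(x)\le d^{p/2}\|x\|^p$. Apply Theorem 1 with $\kappa=d^{p/2}$, accuracy $\varepsilon/2$ and $\delta=1/2$. ∎

## Appendix C. Missing Proofs in Section 3

We first find a small family of sign patterns that detects the removal of half the terms of a block. The statement is close to known results on random $\pm1$ polytopes [GH02], and we give a direct proof.

**Lemma 5.** *Let $r\ge1$ and $k\ge2r$ be integers. There is a set $\mathcal T=-\mathcal T\subseteq\{\pm1\}^k$ with $|\mathcal T|\le16k^2e^{3r}$ such that every $z\in\mathbb R^k$ with at least $k/2$ coordinates equal to $1$ satisfies*
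$$\max_{\sigma\in\mathcal T}\langle\sigma,z\rangle\ge\tfrac14\sqrt{rk}.$$

*Proof.* Fix such a $z$. Partition the coordinates into $r$ groups, each containing at least $\lfloor k/(2r)\rfloor\ge k/(4r)$ coordinates equal to $1$. For uniform $\sigma$, let $X$ be the sum of $\sigma_iz_i$ over one group. Then $X$ is symmetric and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives
$$\mathbb P\Big(X\ge\tfrac12\sqrt{k/(4r)}\Big)\ge\tfrac3{32}\ge e^{-3}.$$
The groups are independent, so the halfspace $\{\langle\sigma,z\rangle\ge\frac14\sqrt{rk}\}$ has measure at least $e^{-3r}$.

By Sauer's lemma, halfspaces cut out at most $(2^k+1)^{k+1}\le2^{(k+1)^2}$ subsets of the cube. With positive probability, $\lceil(k+1)^2e^{3r}\rceil$ independent uniform points meet every one of these subsets that has measure at least $e^{-3r}$. Take such points and their negatives. ∎

*Proof of Theorem 2.* **Parameters.** Choose a prime $D$ with $\sqrt d/2\le D\le\sqrt d$, and set
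$$\ell=\lceil p\rceil,\qquad r=\lfloor D/100\rfloor,\qquad k=\Big\lfloor\frac r{2000\,\varepsilon^2}\Big\rfloor.$$
For large $d$ and $\varepsilon$ in the stated range, we have $D\ge2\ell$, $r\ge1$ and $2r\le k\le e^{D/100}$. Lemma 5 gives a set $\mathcal T$ of size at most $16e^{D/20}\le e^{D/16}$.

Assign to each $\sigma\in\mathcal T$ a codeword $c_\sigma\in\{\pm1\}^D$ so that
$$|\langle c_\sigma,c_{\sigma'}\rangle|\le D/2\qquad\text{for }\sigma\ne\sigma'.$$
Random codewords work with positive probability, since each pair fails with probability at most $2e^{-D/8}$ by Hoeffding's inequality.

**Blocks.** We use the polynomial design of [NW94]. Identify $D^2$ of the coordinates with $\mathbb F_D\times\mathbb F_D$. Let $\mathcal P$ be a set of $\lfloor(D/\ell)^p\rfloor\le D^\ell$ polynomials over $\mathbb F_D$ of degree less than $\ell$. The block of $b\in\mathcal P$ is its graph, and $x_b\in\mathbb R^D$ denotes the restriction of $x$ to this block. Distinct blocks share fewer than $\ell$ coordinates.

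**Norms.** For $b\in\mathcal P$ and $1\le i\le k$, define
$$N_{b,i}(x)=\frac1D\max\Big\{\ell\|x\|_\infty,\ \ \frac12\|x_b\|_1,\ \ \max_{\sigma\in\mathcal T:\ \sigma_i=1}|\langle c_\sigma,x_b\rangle|\Big\},$$
and let $F=\sum_{b,i}N_{b,i}^p$.

Let $x^{b,\sigma}$ equal $c_\sigma$ on block $b$ and zero elsewhere. The codeword property and $\ell\le D/2$ give
$$N_{b,i}(x^{b,\sigma})=\begin{cases}1&\text{if }\sigma_i=1,\\1/2&\text{if }\sigma_i=-1.\end{cases}$$
On any other block $b'$, this vector has $\ell_1$ norm less than $\ell$. So $N_{b',i}(x^{b,\sigma})=\ell/D$ exactly, whatever $\sigma$ is. In particular,
$$F(x^{b,\sigma})\le k+|\mathcal P|\,k\,(\ell/D)^p\le2k.$$

**Every block keeps half of its terms.** Let $(\lambda_{b,i})$ be an $\varepsilon$-sparsifier, with error $E=\sum_{b,i}(1-\lambda_{b,i})N_{b,i}^p$. Fix $b$ and put $z_i=1-\lambda_{b,i}$. The other blocks cancel in the difference
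$$E(x^{b,\sigma})-E(x^{b,-\sigma})=(1-2^{-p})\langle\sigma,z\rangle.$$
The left side is at most $4\varepsilon k$. Hence $\langle\sigma,z\rangle\le8\varepsilon k$ for all $\sigma\in\mathcal T$.

If at least $k/2$ of the weights $\lambda_{b,i}$ vanished, Lemma 5 would give $\frac14\sqrt{rk}\le8\varepsilon k$. That is, $k\ge r/(1024\,\varepsilon^2)$, contrary to the choice of $k$. The sparsifier therefore has size at least
$$\frac{|\mathcal P|\,k}2=\Omega\big(D^{p+1}/\varepsilon^2\big)=\Omega\big(d^{(p+1)/2}/\varepsilon^2\big).\qquad∎$$

*Proof of Corollary 2.* Apply the construction with $p=2$ in dimension $d_0=\lfloor\log Q\rfloor^2\le d$. The assumptions imply $\varepsilon\ge e^{-\sqrt{d_0}/1000}$. Since $D\le\log Q$, each norm is a maximum of at most $d_0+2^D+e^{D/16}\le Q$ absolute values of linear functionals.

Place $\lfloor d/d_0\rfloor$ copies on disjoint sets of coordinates. Testing on vectors supported on one copy shows that a sparsifier of the total sparsifies each copy. Its size is therefore $\Omega\big((d/d_0)\,d_0^{3/2}\varepsilon^{-2}\big)=\Omega(\varepsilon^{-2}d\log Q)$. ∎
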